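\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\def\b#1{\boldsymbol{#1}}
\def\dx{\,\mathrm dx}
\def\ds{\,\mathrm ds}
\def\der{\mathrm{D}}
\DeclareMathOperator{\dv}{div}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short derivation of the optimality system in phase field based shape and topology optimization for fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the phase field formulation of shape and topology optimization in stationary Navier--Stokes flow due to Garcke, Hecht, Hinze and Kahle. We give a short proof that minimizers exist and that, under the usual smallness condition, they satisfy the first order optimality system. Both statements rest on one estimate for the state equations. The proof needs no solution operator, no implicit function theorem and no abstract multiplier rule. It also gives a formula for the multiplier of the volume constraint.

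A direct proof of the reliability of the associated residual based error estimator is included.
\end{abstract}

\section{Introduction}

Problems of optimal shape design in fluids often have no solution unless they are regularized. Garcke, Hecht, Hinze and Kahle \cite{GHHK} obtain a well-posed problem by adding a Ginzburg--Landau energy to the porous medium model of \cite{BP}. Their main analytical result is that a minimizer exists \cite[Theorem 2]{GHHK} and that a minimizer with small velocity gradient satisfies a variational inequality coupled to an adjoint system \cite[Theorem 3]{GHHK}. Their numerical method is built on this system. For the proofs they refer to the thesis \cite{Hecht}.

The analysis in the literature has several stages. The state equations are solved by the theory of pseudo-monotone operators, and small solutions are shown to be unique \cite[Lemmas 4 and 5]{GH}. The implicit function theorem is then used to obtain a solution operator which is single valued and differentiable near the minimizer \cite[Lemma 4.8]{GHHKL}. Its derivative solves a linearized system and is eliminated again with the adjoint state. Finally, multipliers for integral constraints are obtained by verifying the Zowe--Kurcyusz condition, see \cite{GHKL}. The last two papers treat more general functionals and constraints than we do.

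In this work we show that for the problem of \cite{GHHK} the first stage already contains the necessary analysis. The smallness condition implies that \emph{the optimal velocity is itself a Hopf extension of the boundary data}. Centred at this field, the existence argument provides a state for every competing design, and its a priori bound is a Lipschitz estimate. Testing the equation for that state with the adjoint gives the change of the cost up to a negligible remainder, so the state is never differentiated. To handle the volume constraint we correct each variation by a multiple of $1-\varphi^2$. This respects both obstacles and produces the multiplier explicitly.

The tools are classical. The fixed point argument is Leray's, and the extension of the boundary data is Hopf's \cite{Hopf}, here with a power in place of the logarithmic cut-off. The energy estimate is the one behind the uniqueness proof in \cite[Lemma 5]{GH}, and a Lipschitz estimate between small states appears in \cite[Lemma 3.3]{LZ}. Expressing a finite increment of the cost through the adjoint is an old device of control theory \cite{Roz}. Volume corrections concentrated on the interface are known from mass conserving Allen--Cahn equations \cite{BB}. Our contribution is to combine these tools so that the later stages above become unnecessary.

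Section~\ref{sec:opt} contains the proof. In Section~\ref{sec:adapt} we also prove the a posteriori estimate \cite[Theorem 5]{GHHK}. There we claim no new technique: a known partition of unity argument replaces the quasi-interpolation theorem quoted in \cite{GHHK}. Theorems \ref{t:ex}, \ref{t:opt} and \ref{t:apost} are numbered as in the arXiv version of \cite{GHHK}. Two misprints in that version are corrected, see Remark~\ref{r:const} and the definition of the estimator.

\section{The phase field problem for Navier--Stokes flow}\label{sec:opt}

We fix $\mu,\gamma,\epsilon>0$ and $\beta\in(-1,1)$, and we omit the index $\epsilon$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We use
\[
\b U:=\{\b u\in\b H^1(\Omega)\mid\dv\b u=0,\ \b u|_{\partial\Omega}=\b g\},\qquad
\b V:=\{\b v\in\b H^1_0(\Omega)\mid\dv\b v=0\},
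\]
where $\b V$ carries the norm $\|\nabla\b v\|$. Of the assumptions in \cite{GHHK} we need the following parts.

\begin{itemize}
\item[\textbf{(A1)}] The set $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $\R^d\setminus\overline\Omega$ is connected.
\item[\textbf{(A2)}] The functional $F:\b H^1(\Omega)\to\R$, $F(\b u)=\int_\Omega f(x,\b u,\der\b u)\dx$, is weakly lower semicontinuous, and it is bounded from below on $\b U$.
\item[\textbf{(A3)}] The data satisfy $\b f\in\b L^2(\Omega)$, $\b g\in\b H^{1/2}(\partial\Omega)$ and $\int_{\partial\Omega}\b g\cdot\b n\ds=0$.
\item[\textbf{(A4)}] The function $\alpha:[-1,1]\to[0,\overline\alpha]$ is continuously differentiable.
\end{itemize}

The sets of designs are
\[
\overline\Phi_{ad}:=\{\varphi\in H^1(\Omega)\mid|\varphi|\le1\text{ a.e.}\},\qquad
\Phi_{ad}:=\{\varphi\in\overline\Phi_{ad}\mid(\varphi,1)=\beta|\Omega|\}.
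\]
With $\psi_0(\varphi):=\frac12(1-\varphi^2)$ and $\mathcal E(\varphi):=\int_\Omega\frac\epsilon2|\nabla\varphi|^2+\frac1\epsilon\psi_0(\varphi)\dx$, the problem reads
\begin{equation}\label{e:J}
\min_{(\varphi,\b u)\in\Phi_{ad}\times\b U}J(\varphi,\b u):=\tfrac12(\alpha(\varphi)\b u,\b u)+F(\b u)+\gamma\mathcal E(\varphi)
\end{equation}
subject to the state equations
\begin{equation}\label{e:state}
\mathcal R_{\alpha(\varphi)}(\b u)=0\quad\text{in }\b V^*.
\end{equation}
Here, for $a\in L^\infty(\Omega)$ and $b(\b u,\b w,\b v):=\int_\Omega(\b u\cdot\nabla)\b w\cdot\b v\dx$,
\[
\langle\mathcal R_a(\b u),\b v\rangle:=(a\b u,\b v)+\mu(\nabla\b u,\nabla\b v)+b(\b u,\b u,\b v)-(\b f,\b v).
\]

For $\b u,\b z\in\b H^1(\Omega)$ with $\dv\b u=0$ and for $\b v\in\b V$, integration by parts gives $b(\b u,\b z,\b v)=-b(\b u,\b v,\b z)$, and in particular $b(\b u,\b v,\b v)=0$. The inequalities of H\"older and Sobolev give
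\begin{equation}\label{e:K}
|b(\b v,\b z,\b v)|\le K_\Omega\|\nabla\b z\|\,\|\nabla\b v\|^2,\qquad
K_\Omega:=\begin{cases}\frac12|\Omega|^{1/2},&d=2,\\[2pt] \frac{2\sqrt2}3|\Omega|^{1/6},&d=3,\end{cases}
\end{equation}
see \cite[Lemma IX.1.1]{Galdi}. Since $\mathcal R_a$ is quadratic, we have for $\b z\in\b U$ and $\b w\in\b V$
\begin{equation}\label{e:exp}
\mathcal R_a(\b z+\b w)=\mathcal R_a(\b z)+L_{a,\b z}\b w+B(\b w),
\end{equation}
where $\langle B(\b w),\b v\rangle:=b(\b w,\b w,\b v)$ and
\[
\langle L_{a,\b z}\b w,\b v\rangle:=(a\b w,\b v)+\mu(\nabla\b w,\nabla\b v)+b(\b z,\b w,\b v)+b(\b w,\b z,\b v).
\]
The next lemma is all that we need to know about the state equations.

\begin{lemma}\label{l:state}
Let $\b z\in\b U$ and $\kappa>0$ satisfy
\begin{equation}\label{e:hopf}
\mu\|\nabla\b v\|^2+b(\b v,\b z,\b v)\ge\kappa\|\nabla\b v\|^2\qquad\forall\b v\in\b V.
\end{equation}
Then for every nonnegative $a\in L^\infty(\Omega)$ the operator $L_{a,\b z}$ is coercive, the equation $\mathcal R_a(\b z+\b w)=0$ has a solution $\b w\in\b V$, and every solution fulfills
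\begin{equation}\label{e:bound}
\kappa\|\nabla\b w\|\le\|\mathcal R_a(\b z)\|_{\b V^*}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:hopf}, $L:=L_{a,\b z}$ satisfies $\langle L\b v,\b v\rangle\ge\kappa\|\nabla\b v\|^2$, so it is invertible by the Lax--Milgram theorem. By \eqref{e:exp} the solutions are the fixed points of
\[
T\b w:=-L^{-1}\big(\mathcal R_a(\b z)+B(\b w)\big).
\]
As $\langle B(\b w),\b v\rangle=-b(\b w,\b v,\b w)$ and $\b V$ embeds compactly into $\b L^4(\Omega)$, the map $T:\b V\to\b V$ is continuous and compact. If $\b w=\sigma T\b w$ with $\sigma\in[0,1]$, then $\langle B(\b w),\b w\rangle=0$ yields
\[
\kappa\|\nabla\b w\|^2\le\langle L\b w,\b w\rangle=-\sigma\langle\mathcal R_a(\b z),\b w\rangle,
\]
and hence \eqref{e:bound}. A continuous compact map for which all such $\b w$ form a bounded set has a fixed point, by the Leray--Schauder theorem \cite[Theorem 11.3]{GT}.
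\end{proof}

We apply the lemma twice. In the first application $\b z$ is the classical extension of Hopf. We construct it in order to be self-contained. It plays no role in Theorem~\ref{t:opt}.

\begin{theorem}\label{t:ex}
Problem \eqref{e:J}--\eqref{e:state} has a minimizer.
\end{theorem}

\begin{proof}
\emph{Step 1: some $\b z\in\b U$ satisfies \eqref{e:hopf}.} We use two standard facts on bounded Lipschitz domains. Boundary data in $\b H^{1/2}$ with zero total flux have a solenoidal $\b H^1$ extension \cite[Lemma I.2.2]{GR}. With $\rho:=\operatorname{dist}(\cdot,\R^d\setminus\Omega)$, Hardy's inequality $\|\b v/\rho\|\le C\|\nabla\b v\|$ holds on $\b H_0^1(\Omega)$ \cite[Section III.6]{Galdi}.

Take a ball $D\supset\overline\Omega$. Extend $\b g$ to $\Omega$, and also to the connected set $D\setminus\overline\Omega$ with zero values on $\partial D$. This gives a solenoidal $\b G\in\b H^1(\R^d)$ with compact support. Let $\Gamma$ be the fundamental solution of $-\Delta$ and put $A_{ij}:=\partial_i\Gamma*G_j-\partial_j\Gamma*G_i$. The matrix field $A$ is skew-symmetric and its row-wise divergence is $\b G$. It is bounded on $\Omega$, because $\nabla\Gamma\in\b L^{4/3}_{\rm loc}$ and $\b G\in\b L^4$.

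For $\sigma\in(0,1)$ the Lipschitz function $\theta:=\max(0,\rho^\sigma-\sigma)$ has compact support in $\Omega$ and satisfies $\rho|\nabla\theta|\le C\sigma$. As $\sigma\searrow0$, it tends to $1$ boundedly and pointwise in $\Omega$. The field $\b y:=\dv(\theta A)=\theta\b G+A\nabla\theta\in\b L^4(\Omega)$ is solenoidal, since $A$ is skew. For small $\sigma$ and all $\b v\in\b V$,
\[
|b(\b v,\b v,\b G-\b y)|\le\big(\|(1-\theta)\b G\|_4\|\b v\|_4+C\sigma\|\b v/\rho\|\big)\|\nabla\b v\|\le\tfrac\mu4\|\nabla\b v\|^2.
\]
A mollification $\tilde{\b y}\in\b V$ which is close enough to $\b y$ in $\b L^4(\Omega)$ obeys the same bound with $\frac\mu2$. Thus $\b z:=\b G-\tilde{\b y}$ satisfies \eqref{e:hopf} with $\kappa=\frac\mu2$.

\emph{Step 2: the direct method, as in \cite[Theorem 1]{GH}.} By Lemma~\ref{l:state} the design $\varphi\equiv\beta$ has a state, and the states of all designs lie in one bounded subset of $\b H^1(\Omega)$. By (A2) a minimizing sequence $(\varphi_k,\b u_k)$ is therefore bounded in $H^1(\Omega)\times\b H^1(\Omega)$. A subsequence converges weakly to some $(\varphi,\b u)\in\Phi_{ad}\times\b U$, and strongly in $L^4(\Omega)\times\b L^4(\Omega)$. In particular $\alpha(\varphi_k)\to\alpha(\varphi)$ in $L^2(\Omega)$. Hence \eqref{e:state} passes to the limit, and $J(\varphi,\b u)\le\liminf_k J(\varphi_k,\b u_k)$.
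\end{proof}

We turn to the optimality conditions at a minimizer $(\varphi,\b u)$. They involve the derivative of the objective functional, so we need the following assumption. It is tacit in \cite{GHHK}; compare \cite[(A5) and Remark 5]{GH}.
\begin{itemize}
\item[\textbf{(A5)}] The functional $F$ is Fr\'echet differentiable at $\b u$.
\end{itemize}
We write $\der F(\b u)=\der_2f(\cdot,\b u,\der\b u)-\dv\der_3f(\cdot,\b u,\der\b u)$ for the derivative on $\b H^1_0(\Omega)$. The adjoint system is
\[
\alpha(\varphi)\b q-\mu\Delta\b q+(\nabla\b u)^T\b q-(\b u\cdot\nabla)\b q+\nabla\pi=\alpha(\varphi)\b u+\der F(\b u),\quad\dv\b q=0,\quad\b q|_{\partial\Omega}=\b0.
\]
A weak solution is a field $\b q\in\b V$ with
\begin{equation}\label{e:adj}
\langle L_{\alpha(\varphi),\b u}\b v,\b q\rangle=(\alpha(\varphi)\b u,\b v)+\der F(\b u)\b v\qquad\forall\b v\in\b V.
\end{equation}
The pressure $\pi\in L^2(\Omega)$ is then recovered because every element of $\b H^{-1}(\Omega)$ vanishing on $\b V$ is the gradient of an $L^2$ function \cite[Lemma I.2.1]{GR}.

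\begin{theorem}\label{t:opt}
Let $(\varphi,\b u)$ be a minimizer of \eqref{e:J}--\eqref{e:state} with $\|\nabla\b u\|<\mu/K_\Omega$. Then \eqref{e:adj} has a unique solution $\b q\in\b V$. Set $m:=\frac12|\b u|^2-\b u\cdot\b q$ and
\[
\ell(\zeta):=\Big(\alpha'(\varphi)m+\frac\gamma\epsilon\psi_0'(\varphi),\zeta\Big)+\gamma\epsilon(\nabla\varphi,\nabla\zeta).
\]
There is exactly one $\lambda\in\R$ such that
\begin{equation}\label{e:VI}
\ell(\xi-\varphi)+(\lambda,\xi-\varphi)\ge0\qquad\forall\xi\in\overline\Phi_{ad},
\end{equation}
namely
\begin{equation}\label{e:lambda}
\lambda=-\frac{\ell(1-\varphi^2)}{\int_\Omega(1-\varphi^2)\dx}.
\end{equation}
\end{theorem}

\begin{proof}
Put $a:=\alpha(\varphi)$ and $L:=L_{a,\b u}$. By \eqref{e:K}, condition \eqref{e:hopf} holds for $\b z=\b u$ with $\kappa=\mu-K_\Omega\|\nabla\b u\|$. So $L$ is coercive, and \eqref{e:adj} has a unique solution by the Lax--Milgram theorem.

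\emph{Step 1: the change of the cost.} Call $\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$ admissible if $\varphi+t\zeta\in\Phi_{ad}$ for all small $t>0$. For such $\zeta$ and $t$ let
\[
\delta:=\alpha(\varphi+t\zeta)-a=t\alpha'(\varphi)\zeta+o(t)\quad\text{in }L^\infty(\Omega).
\]
We have $a+\delta\ge0$ and $\mathcal R_{a+\delta}(\b u)=(\delta\b u,\cdot)$. Lemma~\ref{l:state} with $\b z=\b u$ therefore provides a state $\b u+\b w$ for the design $\varphi+t\zeta$ with $\|\nabla\b w\|=O(t)$. By \eqref{e:exp} its equation reads
\begin{equation}\label{e:w}
L\b w+B(\b w)+(\delta(\b u+\b w),\cdot)=0.
\end{equation}
Testing \eqref{e:adj} with $\b w$ and \eqref{e:w} with $\b q$ gives
\[
(a\b u,\b w)+\der F(\b u)\b w=\langle L\b w,\b q\rangle=-(\delta\b u,\b q)+O(t^2).
\]
Minimality now yields
\begin{align*}
0&\le J(\varphi+t\zeta,\b u+\b w)-J(\varphi,\b u)\\
&=\tfrac12(\delta\b u,\b u)+(a\b u,\b w)+\der F(\b u)\b w+t\gamma\,\der\mathcal E(\varphi)\zeta+o(t)\\
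&=(\delta,m)+t\gamma\,\der\mathcal E(\varphi)\zeta+o(t)=t\,\ell(\zeta)+o(t).
\end{align*}
Hence $\ell(\zeta)\ge0$ for every admissible $\zeta$.

\emph{Step 2: the multiplier.} The function $\chi:=1-\varphi^2\ge0$ belongs to $H^1(\Omega)\cap L^\infty(\Omega)$, and $(\chi,1)>0$. Indeed, $\varphi^2\equiv1$ would give $\nabla\varphi=\frac12\varphi\nabla(\varphi^2)=0$, so that $\varphi\equiv1$ or $\varphi\equiv-1$, contrary to $|\beta|<1$. Given $\xi\in\overline\Phi_{ad}$, put
\[
\zeta:=\xi-\varphi-c\chi,\qquad c:=\frac{(\xi-\varphi,1)}{(\chi,1)}.
\]
Then $(\zeta,1)=0$, and for $0<t\le(1+2|c|)^{-1}$ and either choice of sign
\[
1\pm(\varphi+t\zeta)=(1\pm\varphi)\big(1-t\mp tc(1\mp\varphi)\big)+t(1\pm\xi)\ge0.
\]
So $\zeta$ is admissible and $\ell(\xi-\varphi)-c\,\ell(\chi)\ge0$. This is \eqref{e:VI} with the value \eqref{e:lambda}. Conversely, both functions $\xi=\varphi\pm\frac12\chi$ lie in $\overline\Phi_{ad}$ because $\frac12\chi\le1-|\varphi|$. Inserting them into \eqref{e:VI} forces \eqref{e:lambda}.
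\end{proof}

This completes the proof of the main result. The following remarks describe its scope.

\begin{remark}
Lemma~\ref{l:state} also gives \cite[Lemma 1]{GHHK}. Existence of a state for every measurable $|\varphi|\le1$ follows with Hopf's field $\b z$. A state $\b u$ with $\|\nabla\b u\|<\mu/K_\Omega$ is unique, because for $\b z=\b u$ the right-hand side of \eqref{e:bound} vanishes.
\end{remark}

\begin{remark}\label{r:large}
Whatever the size of $\b u$, \eqref{e:VI} and \eqref{e:lambda} hold at every minimizer for which \eqref{e:adj} has exactly one solution. Indeed, $L$ is the sum of a coercive operator and the compact operator $\b w\mapsto b(\b w,\b u,\cdot)$. Its adjoint is injective, so $L$ is invertible by the Fredholm alternative. The map $S\b w:=-L^{-1}\big(B(\b w)+(\delta(\b u+\b w),\cdot)\big)$ satisfies $\|\nabla S\b0\|\le C_0t$, and its Lipschitz constant on the closed ball of radius $2C_0t$ in $\b V$ is $O(t)$. For small $t$ it is a contraction of this ball. Thus \eqref{e:w} has a solution of size $O(t)$, and the rest of the proof is unchanged.
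\end{remark}

\begin{remark}\label{r:const}
For $d=3$ the arXiv version of \cite{GHHK} prints $|\Omega|^{2/3}$ in $K_\Omega$. The later papers \cite{GH,GHHKL,GHKL} have $|\Omega|^{1/6}$, as in \eqref{e:K}. For $|\Omega|\ge1$ the printed hypothesis implies ours. For $|\Omega|<1$, Remark~\ref{r:large} proves the printed statement whenever its claim of a unique adjoint state is true. That claim can fail, as the following variant of Yudovich's example shows (cf.\ \cite[Section IX.2]{Galdi}).

Let $\Omega$ be a solid torus of revolution, and let $\b u=\Lambda r^{-3}\b e_\vartheta$ in cylindrical coordinates. For axisymmetric $\b v,\b q\in\b V$,
\[
\langle L_{0,\b u}\b v,\b q\rangle=\mu(\nabla\b v,\nabla\b q)-2\Lambda\int_\Omega r^{-4}(v_rq_\vartheta+v_\vartheta q_r)\dx.
\]
The integral is a nonzero compact symmetric form, so it has a nonzero eigenvalue. For suitable $\Lambda$ and $\b q\ne\b0$ we thus have $\langle L_{0,\b u}\b v,\b q\rangle=0$ for all axisymmetric $\b v$, and then for all $\b v\in\b V$ by averaging over rotations. Such a $\b q$ still exists after replacing $\Omega$ by $t\Omega$ and $\b u$ by $t^{-1}\b u(\cdot/t)$, whereas $|\Omega|^{2/3}\|\nabla\b u\|$ is multiplied by $t^{3/2}$. On the scaled domain take $\beta=0$, $\alpha(\varphi)=\epsilon^{-1/2}\max(0,-\varphi)^3$ and $F(\b v)=\|\b v-\b u\|^2_{\b H^1(\Omega)}$, and choose $\b f,\b g$ so that $\b u$ is a state for $\varphi=0$. For small $t$ the printed hypothesis holds, and $0$ minimizes $\mathcal E$ on $\Phi_{ad}$ by Poincar\'e's inequality. So $(0,\b u)$ is a minimizer, and both $\b0$ and $\b q$ solve \eqref{e:adj}.
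\end{remark}

\section{Reliability of the adaptive concept}\label{sec:adapt}

In \cite{GHHK} the optimality system is approximated by a Cahn--Hilliard flow in which the obstacles are replaced by the monotone penalty $\lambda_s(\varphi):=s\max(0,\varphi-1)+s\min(0,\varphi+1)$, $s>0$. We consider one time step of length $\tau$, starting from $\varphi^k\in L^2(\Omega)$.

Let $\mathcal T$ be a conforming, shape regular triangulation of $\overline\Omega$ with simplices $T$, faces $E$ and nodes $N$. Let $\mathcal V^1$ be the space of continuous piecewise linear functions, with nodal basis functions $\phi_N$ supported on $\omega_N$. The diameters of $T$, $E$ and $\omega_N$ are $h_T$, $h_E$ and $h_N$. Given the discrete state and adjoint, set $m_h:=\frac12|\b u_h|^2-\b u_h\cdot\b q_h$. The discrete step consists in finding $\varphi_h,w_h\in\mathcal V^1$ such that
\begin{equation}\label{e:step}
\varrho_1(v):=(r^{(1)},v)+\tau(\nabla w_h,\nabla v)=0,\qquad
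\varrho_2(v):=(r^{(2)},v)+\gamma\epsilon(\nabla\varphi_h,\nabla v)=0
\end{equation}
for all $v\in\mathcal V^1$, where
\[
r^{(1)}:=\varphi_h-\varphi^k,\qquad r^{(2)}:=\alpha'(\varphi_h)m_h+\lambda_s(\varphi_h)-\frac\gamma\epsilon\varphi^k-w_h.
\]
As in the computation in \cite{GHHK}, we compare with a solution $\varphi,w\in H^1(\Omega)$ of the same time step without spatial discretization. That is, the test functions range over $H^1(\Omega)$, and $m=\frac12|\b u|^2-\b u\cdot\b q$ replaces $m_h$. We take over the following assumptions from there.
\begin{itemize}
\item[\textbf{(A6)}] There holds $m_h\ge0$.
\item[\textbf{(A7)}] The function $\alpha$ is extended to a convex $C^1$ function on $\R$.
\end{itemize}

For $y_h\in\mathcal V^1$ let $[\nabla y_h]_E$ be the sum of the outer normal derivatives of $y_h$ from the one or two simplices containing $E$, and let $\eta_T(y_h):=\sum_{E\subset T}h_E^{1/2}\|[\nabla y_h]_E\|_{L^2(E)}$. With arbitrary numbers $R_N^{(i)}$ put $\eta_N^{(i)}:=h_N\|r^{(i)}-R_N^{(i)}\|_{L^2(\omega_N)}$ and
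\begin{align*}
\eta_\Omega^2&:=\frac1\tau\sum_N\big(\eta_N^{(1)}\big)^2+\frac1{\gamma\epsilon}\sum_N\big(\eta_N^{(2)}\big)^2+\tau\sum_T\eta_T(w_h)^2+\gamma\epsilon\sum_T\eta_T(\varphi_h)^2,\\
\eta_{h.o.t.}^2&:=\frac1{\gamma\epsilon}\|\alpha'(\varphi)(m_h-m)\|^2.
\end{align*}
In \cite{GHHK} the nodal terms are squared both in their definition and in the theorem. The derivation there squares them once, as we do. Below, $C$ depends only on $\Omega$ and the shape regularity of $\mathcal T$.

The next lemma uses the partition of unity idea of \cite{Car}, applied directly to the residual as in \cite{VV1}.

\begin{lemma}\label{l:res}
Let $r\in L^2(\Omega)$ and $y_h\in\mathcal V^1$, and suppose that $\varrho(v):=(r,v)+(\nabla y_h,\nabla v)$ vanishes on $\mathcal V^1$. Then for all $v\in H^1(\Omega)$ and all $R_N\in\R$
\[
|\varrho(v)|\le C\Big(\sum_Nh_N^2\|r-R_N\|_{L^2(\omega_N)}^2+\sum_T\eta_T(y_h)^2\Big)^{1/2}\|\nabla v\|.
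\]
\end{lemma}

\begin{proof}
Put $c_N:=(v,\phi_N)/(1,\phi_N)$ and $v_N:=(v-c_N)\phi_N$. Then $(v_N,1)=0$ and $v-\sum_Nv_N\in\mathcal V^1$. Integration by parts on each simplex gives
\[
\varrho(v)=\sum_N\Big((r-R_N,v_N)+\sum_{E\ni N}\int_E[\nabla y_h]_E\,v_N\ds\Big).
\]
Let $\bar v_N$ be the mean of $v$ on $\omega_N$. From $(1,\phi_N)=|\omega_N|/(d+1)$ and Poincar\'e's inequality on $\omega_N$ (see \cite{VV2}) we get
\[
\|v-c_N\|_{L^2(\omega_N)}\le(d+2)\|v-\bar v_N\|_{L^2(\omega_N)}\le Ch_N\|\nabla v\|_{L^2(\omega_N)}.
\]
The trace inequality $\|y\|_{L^2(E)}^2\le C\big(h_T^{-1}\|y\|_{L^2(T)}^2+h_T\|\nabla y\|_{L^2(T)}^2\big)$ for $E\subset T$ then yields $\|v-c_N\|_{L^2(E)}\le Ch_E^{1/2}\|\nabla v\|_{L^2(\omega_N)}$ whenever $N\in E$. We have $|v_N|\le|v-c_N|$, and each simplex lies in $d+1$ patches. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{t:apost}
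Let $e_\varphi:=\varphi_h-\varphi$, $e_w:=w_h-w$ and
\begin{align*}
X&:=\tau\|\nabla e_w\|^2+\gamma\epsilon\|\nabla e_\varphi\|^2,\\
M&:=\big(\lambda_s(\varphi_h)-\lambda_s(\varphi),e_\varphi\big)+\big([\alpha'(\varphi_h)-\alpha'(\varphi)]m_h,e_\varphi\big).
\end{align*}
Then $X+M\le C(\eta_\Omega^2+\eta_{h.o.t.}^2)$, with $C$ independent of $\tau$, $\gamma$, $\epsilon$, $s$ and the mesh size.
\end{theorem}

\begin{proof}
We may assume $\eta_{h.o.t.}<\infty$. Following \cite{HHT,GHHK}, we subtract the equations for $(\varphi,w)$ from $\varrho_1(e_w)$ and $\varrho_2(e_\varphi)$ and add the results. The terms $\pm(e_\varphi,e_w)$ cancel, so
\[
X+M=\varrho_1(e_w)+\varrho_2(e_\varphi)-\big(\alpha'(\varphi)(m_h-m),e_\varphi\big).
\]
Testing the first equation of \eqref{e:step} and its continuous counterpart with $v=1$ gives $(e_\varphi,1)=0$, and hence $\|e_\varphi\|\le C\|\nabla e_\varphi\|$. Together with Lemma~\ref{l:res} for $y_h=\tau w_h$ and $y_h=\gamma\epsilon\varphi_h$, this shows
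\[
X+M\le C\big(\eta_\Omega^2+\eta_{h.o.t.}^2\big)^{1/2}X^{1/2}.
\]
By (A6), (A7) and the monotonicity of $\lambda_s$ we have $M\ge0$. Thus $X^{1/2}\le(X+M)^{1/2}$, and the assertion follows.
\end{proof}

\end{document}
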